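# Minimal signature encoders on surfaces

Claude

*Autonomous unpublished manuscript*

### (four components suffice on the torus, no fixed number on the Möbius strip)

**Abstract.** Fermionic wavefunctions can be rewritten as bosonic ones with a single ancilla. Its coordinate is supplied by a *signature encoder*: a continuous antisymmetric map to $\mathbb R^c$ that vanishes only at collisions. On the line and in the plane, $c$ need not grow with the particle number $N$. We ask which spaces share this property, and answer the question for all compact polyhedra: the minimal $c$ is bounded in $N$ if and only if the space contains no Möbius strip. On the two-dimensional torus the minimum is exactly $4$ for every $N\ge4$, and it is attained by an explicit quaternion built from theta functions. On the sphere with $N\ge3$, it is $3$ for odd $N$ and $4$ for even $N$. On a closed orientable surface of genus $g$ it is at most $2g+4$, and at least $2\lfloor\log_2(g+1)\rfloor+1$ once $N\ge 2g+2$. On the Möbius strip it is at least $2\lfloor\log_2N\rfloor-1$.

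---

Exchanging two identical fermions reverses the sign of the wavefunction. This rule reads the same in every space, but the ways in which particles can be exchanged depend on the topology of that space [1]. Any scheme that trades fermions for bosons must carry the sign consistently along all of these exchanges.

The classic such scheme is Girardeau's mapping on the line [2]. More recently, Chen and Lu represented all continuous antisymmetric functions through a fixed set of antisymmetric features [3]. Fu [4] then showed that, on a compact domain, every continuous fermionic wavefunction has the form

$$\psi(\mathbf R)=\Psi(\mathbf R,\boldsymbol\eta(\mathbf R)),\qquad \mathbf R=(\mathbf r_1,\dots,\mathbf r_N). \tag{1}$$

Here $\Psi$ is symmetric in $\mathbf R$ and odd in the ancilla coordinate $\boldsymbol\eta\in\mathbb R^c$, and $\boldsymbol\eta(\mathbf R)$ is a fixed signature encoder. Vandermonde polynomials give $c=1$ on the line and $c=2$ in the plane, for every $N$. This underlies the Fermi Sets architecture [5]. In $\mathbb R^d$, Ye et al. obtained $c\le dN+1$ [6]. Carleo and Rossi showed that at most two fixed determinants suffice in $\mathbb R^d$, $d\le3$, if one asks only for approximation in the Sobolev norms $H^1$ and $H^2$ [7].

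Two-dimensional electrons, however, are commonly studied on a sphere [8] or a torus [9]. Reference [4] treats the torus by passing to the discrete lattice of momenta. In real space the planar formula has no direct periodic analogue, because an odd periodic pair function vanishes at the half periods. The best bound we know of for these surfaces is $c\le3N+1$, obtained by embedding them in $\mathbb R^3$ and applying [6]. This raises a question: is the fixed size of the ancilla a property of two dimensions, or only of the plane? More generally, on which spaces does an ancilla of fixed dimension serve any number of fermions?

In this work we show that, among compact polyhedra, the Möbius strip is the only obstruction. Writing $c_N(M)$ for the minimal ancilla dimension of $N\ge2$ fermions on $M$, we prove the following.

| $M$ | $c_N(M)$ |
|---|---|
| torus | $3$ for $N=2,3$, and $4$ otherwise |
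| sphere | $3$ for $N=2$ or $N$ odd, and $4$ otherwise |
| closed orientable surface of genus $g$ | at most $4\lfloor g/2\rfloor+4$, and at least $2\lfloor\log_2\min(g+1,N/2)\rfloor+1$ |
| Möbius strip | at least $2\lfloor\log_2N\rfloor-1$ |
| compact polyhedron | bounded in $N$ if and only if $M$ contains no Möbius strip |

The key to the upper bounds is to build the encoder in a fictitious magnetic field and then cancel the flux against a pair of bosonic states, using quaternion multiplication. The logarithmic lower bounds come from the order of the sign bundle in complex $K$-theory.

## 1. Ancilla Dimension

Let $M$ be a metric space. Following [4], a signature encoder is a continuous antisymmetric map $\boldsymbol\eta:M^N\to\mathbb R^c$ that vanishes only at *collisions*, that is, when $\mathbf r_i=\mathbf r_j$ for some $i\ne j$. We define $c_N(M)$ as the least $c\ge1$ for which one exists.

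It is enough to construct a continuous, antisymmetric, nowhere zero map on the collision-free configurations. Normalizing it to unit length and multiplying by $\prod_{i<j}\operatorname{dist}(\mathbf r_i,\mathbf r_j)$ then gives an encoder. We will use three general properties.

**Property 1.** If $M'$ admits a continuous injection into $M$, then $c_N(M')\le c_N(M)$.

This follows by composing the encoder with the injection.

**Property 2.** For any $p\in M$ and $N\ge2$,
$$c_N(M)\le c_N(M\setminus p)+c_{N-1}(M\setminus p).$$

To see this, take an $n$-particle encoder on $M\setminus p$, normalize it to unit length, and multiply it by $\prod_i\operatorname{dist}(\mathbf r_i,p)$. The result $\mathbf e_n$ extends continuously by zero to all collision-free configurations in $M$. Let $\mathbf R_{\hat\jmath}$ denote $\mathbf R$ with particle $j$ omitted, and consider the antisymmetric map
$$\Big(\mathbf e_N(\mathbf R),\ \sum_j(-1)^j\mathbf e_{N-1}(\mathbf R_{\hat\jmath})\Big).$$
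If no particle is at $p$, the first entry is nonzero. If $\mathbf r_j=p$, exactly the $j$th term of the sum is nonzero.

For lower bounds, let $C_N(M)$ be the space of unordered collision-free configurations. Antisymmetric functions are sections of a real line bundle over it, the *sign bundle*. We write $w\in H^1(C_N(M);\mathbb Z/2)$ for its Stiefel–Whitney class and $L$ for its complexification. The value of $w$ on a loop is the parity of the permutation that the loop induces.

**Property 3.** If an encoder with $c$ components exists, then
$$w^c=0,\qquad 2^{\lfloor (c-1)/2\rfloor}(L-1)=0\ \text{ in }K^0(C_N(M)). \tag{2}$$

Indeed, the line spanned by $\boldsymbol\eta$ defines a map $C_N(M)\to\mathbb{RP}^{c-1}$ that pulls the tautological bundle back to the sign bundle. Both relations hold on $\mathbb{RP}^{c-1}$, the second because $\tilde K^0(\mathbb{RP}^{n})=\mathbb Z/2^{\lfloor n/2\rfloor}$ [10]. These are standard obstructions to equivariant maps into spheres [11].

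## 2. Orientable Surfaces

Let $\Sigma_g$ be the closed orientable surface of genus $g$, and let $\mathcal L$ be a Hermitian line bundle on it. A *state in the flux $\mathcal L$* is a continuous section of $\mathcal L^{\boxtimes N}$ over $\Sigma_g^N$.

Fix a point $p$. Since $\mathcal L$ is trivial away from $p$, it has a continuous section $\alpha$ that vanishes exactly at $p$. Choose another section $\beta$ with $\beta(p)\neq0$, and define two bosonic states
$$A=\prod_i\alpha(\mathbf r_i),\qquad B=\sum_j\beta(\mathbf r_j)\prod_{i\ne j}\alpha(\mathbf r_i). \tag{3}$$
If no particle is at $p$ then $A\ne0$, and if exactly one is then $B\neq0$. Thus $A$ and $B$ vanish together only at collisions.

Now let $\Phi_0,\Phi_1$ be two fermionic states in the same flux, and form the quaternion
$$\boldsymbol\eta=\overline{(A+B\mathbf j)}\,(\Phi_0+\Phi_1\mathbf j)
=(\bar A\Phi_0+B\bar\Phi_1)+(\bar A\Phi_1-B\bar\Phi_0)\,\mathbf j. \tag{4}$$
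A gauge transformation multiplies $A,B,\Phi_0,\Phi_1$ by a common phase, which cancels in every term. Since the quaternion norm is multiplicative, we obtain:

**Property 4.** Equation (4) defines a single-valued antisymmetric map to $\mathbb R^4$, with
$$|\boldsymbol\eta|^2=(|A|^2+|B|^2)(|\Phi_0|^2+|\Phi_1|^2).$$
At a collision-free configuration it vanishes only if $\Phi_0=\Phi_1=0$.

### 2.1 Torus and Sphere

Write the torus as $\mathbb C/(\mathbb Z+\tau\mathbb Z)$. Let $\vartheta$ be the odd Jacobi theta function. It has simple zeros at the lattice points and no others, and it satisfies
$$\vartheta(z+1)=-\vartheta(z),\qquad \vartheta(z+\tau)=-e^{-i\pi\tau-2\pi iz}\vartheta(z).$$
Define
$$s(z)=e^{-\pi(\operatorname{Im}z)^2/\operatorname{Im}\tau}\,\vartheta(z),\qquad
t(z)=e^{-\pi(\operatorname{Im}z)^2/\operatorname{Im}\tau}\Big(\vartheta'(z)+2\pi i\,\frac{\operatorname{Im}z}{\operatorname{Im}\tau}\,\vartheta(z)\Big).$$
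Both functions change sign under $z\to z+1$. Under $z\to z+\tau$ both acquire the phase $-e^{-i\pi\operatorname{Re}\tau-2\pi i\operatorname{Re}z}$. They have no common zero, because $t(0)=\vartheta'(0)\ne0$.

With $Z=\sum_iz_i$, take
$$\Phi_0=s(Z)\prod_{i<j}s(z_i-z_j),\quad \Phi_1=t(Z)\prod_{i<j}s(z_i-z_j),\quad \alpha=s^N,\quad\beta=t^N. \tag{5}$$
Here $\Phi_0$ is the filled Landau level of Haldane and Rezayi [9], and $\Phi_1$ is the same state with its center of mass excited. Both are antisymmetric, and they vanish together only at collisions.

Since $Z+\sum_{j>1}(z_1-z_j)=Nz_1$, both states transform like $s(z_1)^N$ under lattice translations of $z_1$. By antisymmetry the same holds for every particle. All four states in Eq. (4) therefore carry the same flux. Hence **Eqs. (3)–(5) define a periodic, real-analytic signature encoder with four components, for every $N$.**

On the sphere, use unit spinor coordinates $(\mu,\nu)\in\mathbb C^2$, defined up to a phase [8]. The filled Landau level
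$$\Phi_0=\prod_{i<j}(\mu_i\nu_j-\mu_j\nu_i)$$
has flux $N-1$ and vanishes only at collisions. Taking $\Phi_1=0$, $\alpha=\mu^{N-1}$ and $\beta=\nu^{N-1}$ gives $c_N\le4$.

For odd $N\geq 3$, one component can be saved. Build $A$ and $B$ in half the flux, from $\alpha=\mu^{(N-1)/2}$ and $\beta=\nu^{(N-1)/2}$, and set
$$\boldsymbol\eta=\operatorname{Re}\Big[\bar\Phi_0\,\big(A^2-B^2,\ i(A^2+B^2),\ 2AB\big)\Big]\in\mathbb R^3. \tag{6}$$
This is gauge invariant and antisymmetric. The squares of the components of the complex vector in brackets sum to zero, so its real and imaginary parts have equal length. It follows that $|\boldsymbol\eta|=|\Phi_0|(|A|^2+|B|^2)$, so Eq. (6) is an encoder.

Finally, three components suffice for $N=2,3$ on any surface in $\mathbb R^3$. Write $\mathbf r_{ij}=\mathbf r_i-\mathbf r_j$, with a hat for the unit vector. For $N=2$ take $\mathbf r_{12}$. For $N=3$ take the antisymmetric vector
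$$\hat{\mathbf r}_{12}+\hat{\mathbf r}_{23}+\hat{\mathbf r}_{31}+\mathbf r_{12}\times\mathbf r_{23}.$$
If the points span a plane, its component normal to that plane is nonzero. If they are collinear, it is an odd multiple of a unit vector.

### 2.2 Minimality

*Two components never suffice on $\Sigma_g$ for $N\geq 2$.* Suppose $\boldsymbol\eta$ were a complex-valued encoder. Let $q$ be its winding number when $\mathbf r_1$ runs around a small positively oriented circle about $\mathbf r_2$. By connectedness, $q$ does not depend on the distinct points $\mathbf r_2,\dots,\mathbf r_N$. By antisymmetry, it is also the winding number about every other $\mathbf r_j$.

In a local chart, this loop is homotopic to the loop $\mathbf r_1=z$, $\mathbf r_2=-z$ with $z$ on a small circle. There $\boldsymbol\eta$ is an odd function of $z$, so $q$ is odd. But the winding numbers at the zeros of a complex function on a closed oriented surface sum to zero. Viewing $\boldsymbol\eta$ as a function of $\mathbf r_1$ gives $(N-1)q=0$, a contradiction. The same counting restricts fractional statistics on closed surfaces [12].

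*Three components do not suffice when $g\ge1$ and $N\ge4$.* By Property 3, it is enough to show that $w^3\ne0$. Choose two simple closed curves that cross transversally at one point, and let one particle move on each. This is a two-torus of configurations with a single collision. Remove a small disc about the collision.

Along the resulting boundary circle, the relative position of the two particles makes one full turn. This loop is homotopic to two successive exchanges near the crossing. We can therefore cap it with a Möbius strip of unordered configurations whose core is one exchange. The result is a closed surface $S=T^2\#\mathbb{RP}^2$ of two-particle configurations.

The class $w_S=w|_S$ vanishes on the punctured torus, where the particles are labeled by their curves, and is nonzero on the core. It is thus pulled back from the generator under the collapse $S\to\mathbb{RP}^2$, so $w_S^2\neq0$. Now let two more particles exchange in a disc away from the curves, and keep the rest fixed elsewhere. On the resulting family $S\times S^1$,
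$$w^3=(w_S+w_{S^1})^3=w_S^2\,w_{S^1}\ne0.$$

*Three components do not suffice on the sphere for even $N\ge4$.* Let $n$ be whichever of $N$ and $N-2$ is divisible by $4$. Place a regular $n$-gon on the equator, and occupy both poles if $n=N-2$.

Let $n'$ be the largest power of $2$ dividing $n$. The configuration is preserved by a dihedral group of rotations of order $2n'$. The preimage $Q\subset S^3$ of this group is a generalized quaternion group of order $4n'\ge16$. Rotating the configuration defines a map $S^3/Q\to C_N(S^2)$, under which $w$ pulls back to the sign character of $Q$. This character is nontrivial on the cyclic subgroup of index two, because the rotation by $2\pi/n'$ acts as an odd power of an $n$-cycle.

In degrees at most $3$, the ring $H^*(Q;\mathbb Z/2)$ is $\mathbb F_2[a,b]/(ab,\,a^3+b^3)$, where $a$ and $b$ are the two characters that are nontrivial on that cyclic subgroup [13]. Both have nonzero cube. Since $S^3$ is $2$-connected, $H^3(Q;\mathbb Z/2)$ injects into $H^3(S^3/Q;\mathbb Z/2)$. Hence $w^3\ne0$.

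The upper and lower bounds now agree. For all $N\ge2$,
$$c_N(T^2)=\begin{cases}3,&N=2,3,\\4,&N\ge4,\end{cases}\qquad
c_N(S^2)=\begin{cases}3,&N=2\text{ or }N\text{ odd},\\4,&N\ge4\text{ even}.\end{cases} \tag{7}$$
This is the first of our two main results.

### 2.3 All Genera

Give $\Sigma_g$ a complex structure. We claim that there are holomorphic line bundles $\mathcal L_0,\dots,\mathcal L_g$ of degree $N+g-1$ such that, for every divisor $D$ of degree $N$, some $\mathcal L_a(-D)$ has no nonzero holomorphic section.

The bundles of degree $g-1$ that have a nonzero section form a proper subvariety of $\operatorname{Pic}^{g-1}$, the theta divisor. Given a subvariety $W\subset\operatorname{Pic}^N$, pick one point $D$ in each irreducible component. Choose $\mathcal L_a$ so that $\mathcal L_a(-D)$ avoids the theta divisor at these finitely many points. The part of $W$ on which $\mathcal L_a(-D)$ has a nonzero section then has smaller dimension than $W$. Starting from the $g$-dimensional variety $\operatorname{Pic}^N$, nothing is left after $g+1$ steps. This proves the claim.

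By the Riemann–Roch theorem, each $\mathcal L_a$ has $N$ independent holomorphic sections. Let $\Phi_a$ be their Slater determinant. If $\Phi_a$ vanishes at a set $D$ of $N$ distinct points, then a nonzero section of $\mathcal L_a$ vanishes on $D$. By the claim, $\Phi_0,\dots,\Phi_g$ vanish together only at collisions.

The bundles $\mathcal L_a$ have equal degree, so we may identify them smoothly with a single Hermitian bundle $\mathcal L$. We group the $\Phi_a$ in pairs, adding a zero state if necessary, and apply Property 4 to each pair. This gives, for every $N$,
$$c_N(\Sigma_g)\le4\lfloor g/2\rfloor+4\le 2g+4. \tag{8}$$

## 3. Möbius Strip

We now show that on the Möbius strip the order of $L-1$ grows with $N$. We first detect a large order on an auxiliary topological group, and then transfer the result to configuration space.

Let $ku_*(-;\mathbb Z/m)$ denote connective complex $K$-homology with coefficients, and let $\partial:ku_i(-;\mathbb Z/m)\to ku_{i-1}(-)$ be the Bockstein. A class $\xi\in K^0$ pairs with a class $y\in ku_{2i}(-;\mathbb Z/m)$ to give $\langle\xi,y\rangle\in\mathbb Z/m$. If $m$ is a power of two and $\langle\xi,y\rangle$ is odd, then every integer that annihilates $\xi$ is a multiple of $m$.

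### 3.1 A Class of High Order

Let $X$ be the group of based maps from $\mathbb{RP}^2$ to the unit quaternions $S^3$, with the pointwise product. Restriction to $\mathbb{RP}^1$ gives a fibration of groups
$$G=\Omega^2S^3\longrightarrow X\longrightarrow\Omega S^3. \tag{9}$$
It exhibits $X$ as the homotopy fiber of the map $\Omega S^3\to\Omega S^3$ that traverses each loop twice. The boundary map from $\pi_2(\Omega S^3)=\mathbb Z$ to $\pi_1(G)=\mathbb Z$ is therefore multiplication by $2$. So $X$ is connected, and $\pi_1(X)=\mathbb Z/2$ is generated by $\pi_1(G)$.

Let $w_X$ be the nonzero class in $H^1(X;\mathbb Z/2)$, and let $L_X$ be the complexification of the corresponding real line bundle.

**Property 5.** For every power of two $m\ge2$, there is a class $y_m\in ku_m(X;\mathbb Z/m)$ such that $\langle L_X-1,y_m\rangle$ is odd.

We construct $y_m$ by repeated squaring, in the manner of Browder's work on torsion in $H$-spaces [14]. We use the following facts from Strickland [15], for even $m$.

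* The spectrum $ku/m$ has associative, unital, $ku$-bilinear products, and the mod $m$ reduction of $\partial$ is a derivation for each of them (Propositions 3.1 and 3.14).
* Given a product on $ku/2$, the product on $ku/m$ can be chosen so that reduction mod $2$ is multiplicative (Proposition 3.15).
* A product on $ku/2$ differs from its opposite by $\epsilon\,(\partial\wedge\partial)$, where $\epsilon$ is a multiple of the Bott class (Lemma 3.11 and its proof).

These products, together with the group law, make $\mathcal A=ku_*(X;\mathbb Z/2)$ an associative algebra over $\mathbb F_2$.

*Step 1: generators of $\mathcal A$.* Because the boundary map of (9) is multiplication by $2$, there is a map $f:(\mathbb{RP}^2,\mathbb{RP}^1)\to(X,G)$ with two properties. Its restriction to $\mathbb{RP}^1$ generates $\pi_1(G)$, and the induced map $S^2\to\Omega S^3$ generates $\pi_2$. Let $u\in\mathcal A$ be the image under $f$ of the generator of $\widetilde{ku}_2(\mathbb{RP}^2;\mathbb Z/2)$. Its Bockstein $\partial u$ is supported on $\mathbb{RP}^1$, so it comes from an integral class on $G$.

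The ring $H_*(\Omega S^3;\mathbb F_2)$ is polynomial on the image $\bar u$ of $u$. The multiplicative Serre spectral sequence of (9) thus has
$$E^2=ku_*(G;\mathbb Z/2)\otimes\mathbb F_2[\bar u].$$
Each element $r\otimes\bar u^j$ is represented by the product $ru^j\in\mathcal A$, so the spectral sequence collapses. Hence $\mathcal A$ is generated by $u$ and the classes $r$ that come from $G$.

*Step 2: $u^2$ is central.* Elements of $G$ factor through the collapse map $\kappa:\mathbb{RP}^2\to S^2$. By cellular approximation, $(\mathrm{id},\kappa):\mathbb{RP}^2\to\mathbb{RP}^2\times S^2$ deforms into the $2$-skeleton $\mathbb{RP}^2\vee S^2$. On this wedge, a based map from $\mathbb{RP}^2$ and a based map from $S^2$ commute pointwise, since one of them equals $1$. The two orders of multiplication $X\times G\to X$ are therefore homotopic.

It follows that, for $a\in\mathcal A$ and $r\in ku_*(G;\mathbb Z/2)$,
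$$ar-ra=\epsilon\,(\partial r)(\partial a)\quad\text{in }\mathcal A. \tag{10}$$
In particular, the reduction of any *integral* class on $G$ is central, because its Bockstein vanishes. By Eq. (10) and Step 1, the commutator $[u,r]$ is such a reduction. Hence
$$[u^2,r]=u[u,r]+[u,r]u=2u[u,r]=0.$$
So $u^2$ commutes with all the generators of $\mathcal A$.

*Step 3: lifting the powers of $u$.* We construct classes $y_m$ whose reductions mod $2$ are $u^{m/2}$, starting with $y_2=u$. Given $y_m$, the obstruction to lifting $y_m^2$ from $\mathbb Z/m$ to $\mathbb Z/2m$ coefficients is the mod $2$ reduction of $\partial(y_m^2)$. By the derivation property, this reduction is
$$(\partial y_m)\,u^{m/2}+u^{m/2}\,(\partial y_m)\in\mathcal A.$$
For $m=2$ it vanishes because $\partial u$ is central. For $m\ge4$ it vanishes because $u^{m/2}$ is central. We take $y_{2m}$ to be any lift of $y_m^2$.

*Step 4: the pairing.* The multiplication of $X$ pulls $L_X$ back to $L_X\boxtimes L_X$. Pairing with $L_X$ is therefore multiplicative on $\mathcal A$, as is pairing with $1$.

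The class $u$ is reduced, so $\langle1,u\rangle=0$. The class $f^*(L_X-1)$ generates $\tilde K^0(\mathbb{RP}^2)$ and is pulled back from the Bott class on $S^2$, so $\langle L_X,u\rangle=1$. Consequently $\langle L_X-1,u^{m/2}\rangle=1$ in $\mathbb Z/2$. This proves Property 5.

### 3.2 From Particles to Textures

Let $M$ be the open Möbius strip or a once-punctured closed surface. Let $\Gamma_N(M)$ be the space of compactly supported sections, of degree $N$, of the $S^2$-bundle obtained by adding a point at infinity to each tangent plane. The *scanning map* $C_N(M)\to\Gamma_N(M)$ replaces each particle by a small skyrmion. It is natural for open embeddings, and it induces an isomorphism on integral homology in degrees at most $N/2$ [16].

We draw two consequences for $N\ge2$. First, $w$ and hence $L$ extend to $\Gamma_N(M)$. Second, the relative homology vanishes in degrees at most $N/2$. By the Atiyah–Hirzebruch spectral sequence, every class in $ku_m(\Gamma_N(M);\mathbb Z/m)$ with $m\le N/2$ then comes from $C_N(M)$.

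Pushing sections away from the end of $M$, and inserting $N$ fixed skyrmions in the freed collar, defines a map $\Gamma_0(M)\to\Gamma_N(M)$. We use it to pull $w$ and $L$ back to $\Gamma_0(M)$. Property 3 now yields:

**Property 6.** Let $m$ be a power of two with $2\le m\le N/2$. If some $y\in ku_m(\Gamma_0(M);\mathbb Z/m)$ has $\langle L-1,y\rangle$ odd, then $c_N(M)\ge2\log_2m+1$.

We also need to recognize $w$ locally. The degree-zero sections supported in a disc form a copy of $\Omega^2_0S^2$, which the Hopf map $h:S^3\to S^2$ identifies with $G$ up to homotopy. The restriction of $w$ to this copy of $G$ is the nonzero class. To see this, apply naturality to a larger disc that also contains the $N$ inserted skyrmions. In that disc, inserting them is a homotopy equivalence $\Omega_0^2S^2\to\Omega_N^2S^2$, and $w$ is nonzero on an exchange of two particles.

Now let $M$ be the open Möbius strip. Its $S^2$-bundle has fiber $\mathbb C\cup\infty$, with complex conjugation as monodromy. The Hopf map $h(z_1+z_2\mathbf j)=z_1/z_2$ sends $1$ to $\infty$. It intertwines complex conjugation with the inner automorphism $x\mapsto\mathbf jx\mathbf j^{-1}$ of $S^3$. We thus obtain a fiberwise Hopf map from a bundle of groups with fiber $S^3$.

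That bundle of groups is trivial, because the group of inner automorphisms is connected and $M\simeq S^1$. The one-point compactification of $M$ is $\mathbb{RP}^2$, so its space of compactly supported sections is homotopy equivalent to $X$. We obtain a map
$$X\to\Gamma_0(M)$$
whose restriction to $G$ is the Hopf identification above. It therefore pulls $w$ back to $w_X$, and $L$ back to $L_X$.

The image of $y_m$ satisfies the hypothesis of Property 6. For $N\ge4$ we take the largest power of two $m\le N/2$ and find
$$c_N(\text{Möbius strip})\ \ge\ 2\lfloor\log_2N\rfloor-1. \tag{11}$$
For $N=2,3$ the inequality is trivial.

### 3.3 Large Genus

The same classes show that the dependence on $g$ in Eq. (8) cannot be removed. Let $\theta:(S^2)^g\to\Omega S^3$ be the product of $g$ generators of $\pi_2$. Let $Y$ be the pullback of the fibration (9) along
$$(T^2)^g\longrightarrow(S^2)^g\xrightarrow{\ \theta\ }\Omega S^3, \tag{12}$$
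where the first map collapses the $1$-skeleton of each torus.

**Property 7.** If $m\le g+1$, then $y_m$ is the image of a class in $ku_m(Y;\mathbb Z/m)$.

For a fibration with connected fiber $F$, call a section of the associated bundle of spectra $ku\wedge F_+$ a *$ku$-section* if it projects to the constant section $1$ of $ku$. Such sections are preserved by pullbacks and products. A $ku$-section splits the projection from total space to base in $ku$-homology, with any coefficients. Over a simply connected base, the obstructions to its existence lie in $H^{i+1}(\text{base};\widetilde{ku}_i(F))$.

The class $y_m$ is supported over the $m$-skeleton of $\Omega S^3$. It therefore suffices to replace $T^2\to S^2$ and $\theta$ by fibrations and find $ku$-sections for both, the latter over that skeleton.

For $T^2\to S^2$, the only obstruction lies in $H^2(S^2;H_1(F))$. It is the transgression of the fundamental class of $S^2$, which vanishes because the map has degree one.

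For $\theta$, write $H^*((S^2)^g)=\mathbb Z[x_1,\dots,x_g]/(x_i^2)$ and $x_I=\prod_{i\in I}x_i$. The generator of $H^{2j}(\Omega S^3)$ pulls back to the elementary symmetric polynomial $e_j$. Call $I=\{i_1<i_2<\cdots\}$ *standard* if $i_l\ge2l$ for all $l$. For $2k\le g+1$, the elements
$$x_I\,e_{k-|I|},\qquad I\text{ standard},\ |I|\le k, \tag{13}$$
form a basis in degree $2k$. This is Bier's basis [17], and it can be verified by induction on $g$ as follows.

* If $2k\le g$, the sets that omit $g$ give a basis modulo $x_g$, and the sets that contain $g$ give a basis of the multiples of $x_g$.
* If $2k=g+1$, replacing each monomial by its complement sends $x_Ie_{k-|I|}$ to $\sum_{J\subset I}(-1)^{|J|}x_Je_{k-1-|J|}$. Subsets of standard sets are standard, so this is an invertible triangular transformation of the basis for $k-1$.

Thus $H^*((S^2)^g)$ is free over $H^*(\Omega S^3)$ through degree $m$, with any coefficients. Consider the mod $\ell$ Eilenberg–Moore spectral sequence for the fiber $F$ of $\theta$, for any prime $\ell$. The term $\operatorname{Tor}_0$ is concentrated in even degrees. For $j\ge1$, the term $\operatorname{Tor}_j$ has internal degree at least $m+2j$, and hence total degree greater than $m$.

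It follows that $H_i(F;\mathbb Z)=0$, and then $\widetilde{ku}_i(F)=0$, for odd $i<m$. Since $\Omega S^3$ has only even cells, all obstructions on its $m$-skeleton vanish. This proves Property 7. Related modules over divided power algebras appear in the odd-primary homology of surface configuration spaces [18].

It remains to map $Y$ to textures on $M=\Sigma_g\setminus p$. This surface is parallelizable, so its section space is equivalent to the space of based maps $\Sigma_g\to S^2$. That space is the homotopy fiber of the product of $g$ commutators,
$$(\Omega S^2)^{2g}\to\Omega S^2.$$
Restrict each factor along a generator $S^1\to\Omega S^2$. Each commutator then factors through $T^2\to S^2$ and represents the Whitehead square $\pm2h\in\pi_3(S^2)$. With suitable orientations, the restricted product of commutators is therefore homotopic to the map (12), followed by loop doubling and then by $\Omega h$.

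Passing to homotopy fibers gives a map $Y\to\Gamma_0(M)$ that restricts to the Hopf identification on $G$. The pullbacks of $w$ and $w_X$ to $Y$ agree on the fiber $G$, so they differ by a class from the base $(T^2)^g$. Every real line bundle on a torus has trivial complexification. Hence $L$ and $L_X$ have isomorphic pullbacks to $Y$.

Properties 1, 5, 6 and 7 now give, for $N\geq 2$,
$$c_N(\Sigma_g)\ \ge\ 2\big\lfloor\log_2\min(g+1,\,N/2)\big\rfloor+1, \tag{14}$$
the inequality being trivial when the minimum is less than $2$. In particular, four components no longer suffice when $g\ge3$ and $N\ge8$.

## 4. Universal Representation

We can now decide which compact polyhedra $M$ admit an ancilla of fixed dimension. If $M$ contains a subset homeomorphic to a Möbius strip, then $c_N(M)\to\infty$ by Property 1 and Eq. (11).

Suppose that $M$ contains no Möbius strip, and fix a finite triangulation. Then $\dim M\le2$, since a tetrahedron contains a Möbius strip.

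Moreover, no edge lies in three triangles. If one did, choose three disjoint intervals $I_1,I_2,I_3$ on it. In the $k$th triangle, join $I_k$ to $I_{k+1}$ by a half-annulus, with indices mod $3$. Passing through a half-annulus reverses the direction along the edge. After three reversals the band closes up as a Möbius strip, a contradiction.

Removing the $V$ vertices of $M$ therefore leaves a disjoint union of open arcs and punctured surfaces of finite type, possibly with boundary. These surfaces are orientable, because they contain no Möbius strip. The whole union thus embeds in some $\Sigma_g$. Applying Property 2 once for each vertex, and then Eq. (8), gives $c_N(M)\le2^V(2g+4)$ for all $N$.

We have shown that, for every compact polyhedron $M$,
$$\sup_N c_N(M)<\infty\iff M\text{ contains no Möbius strip}. \tag{15}$$
This is the second main result. Among compact smooth manifolds of positive dimension, it selects exactly the curves and the orientable surfaces. The bound (11) applies to the Klein bottle, to the projective plane, and to every manifold of dimension three or more.

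These statements carry over directly to wavefunctions. Let $\boldsymbol\xi$ be a continuous symmetric feature map that determines the configuration up to permutation, such as the power sums of an embedding of $M$ in Euclidean space. If $\boldsymbol\eta$ is an encoder, the pair $(\boldsymbol\xi,\boldsymbol\eta)$ determines a collision-free configuration up to an even permutation.

Any continuous antisymmetric $\psi$ therefore descends to a continuous function on the compact image of $(\boldsymbol\xi,\boldsymbol\eta)$. Extending it to a continuous function $\varphi$ by the Tietze theorem gives the parity-graded representation of [4]:
$$\psi=\tfrac12\big[\varphi(\boldsymbol\xi,\boldsymbol\eta)-\varphi(\boldsymbol\xi,-\boldsymbol\eta)\big].$$
Conversely, this expression vanishes wherever $\boldsymbol\eta$ does, so a fixed $\boldsymbol\eta$ can serve every $\psi$ only if it is an encoder. Thus $c_N(M)$ is exactly the minimal number of real antisymmetric features in a universal parity-graded representation.

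The same number governs the sums $\sum_{k=1}^K\phi_k\chi_k$ used in Fermi Sets [5]. Here the $\chi_k$ are fixed continuous complex antisymmetric functions, and the $\phi_k$ are arbitrary continuous symmetric functions. These sums are uniformly dense in the continuous antisymmetric functions if and only if the $\chi_k$ vanish together only at collisions. Necessity is clear. For sufficiency, take
$$\phi_k=\frac{\psi\,\bar\chi_k}{\sum_l|\chi_l|^2+\delta}$$
and let $\delta\to0$. The convergence is uniform by Dini's theorem.

The minimal $K$ is therefore $\lceil c_N(M)/2\rceil$. For every $N\ge2$, it is exactly $2$ on the torus and the sphere, and at least $\lfloor\log_2N\rfloor$ on the Möbius strip.

## 5. Discussion

The periodic encoder of Eqs. (3)–(5) is not translation invariant. For even $N$ this cannot be avoided. Place the particles at equal spacing along one period of the torus. Translation by one spacing then acts as an odd permutation, so every translation-invariant antisymmetric function vanishes at this collision-free configuration.

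Spin and valley flavors do not increase the count of four on the torus or the sphere. For fixed numbers of particles of each flavor, take one quaternion of the form (4) per flavor and multiply them in a fixed order. The product is antisymmetric within each flavor. It vanishes only when two particles of the same flavor collide.

Our lower bounds concern encoders fixed independently of the target wavefunction, and representations that are exact or uniformly accurate. They do not restrict features adapted to a particular state, or approximation in the Sobolev norms of [7].

Finally, we have not determined the growth rates in the unbounded cases. On the Möbius strip, $c_N$ lies between $2\lfloor\log_2N\rfloor-1$ and $3N+1$. On $\Sigma_g$, its supremum over $N$ lies between $2\lfloor\log_2(g+1)\rfloor+1$ and $2g+4$. Both lower bounds are detected by the same classes $y_m$, and it is natural to ask whether both are sharp up to a constant factor.
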